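# Width Is the Critical Batch Size: Optimizer-Independent Limits on Large-batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches are used to cut the number of communication rounds in distributed training. Chen, Wang, Zhao, Papailiopoulos and Koutris suggested, by computing gradient diversity at random weights, that wide networks tolerate larger batches than deep networks of the same size. We determine the part of this effect that no optimizer can remove. Take a fully-connected ReLU network of any depth whose first layer has $K\le d$ units. Train it on $d$-dimensional Gaussian linear regression with condition number $\kappa$, using summed gradients of fresh batches of size at most $B$. We prove that the optimal number of rounds needed to reach constant accuracy is
$$\Theta\Big(\min\Big\{\frac dB+\frac dK,\ \sqrt\kappa\Big(1+\frac dB\Big)\Big\}\Big),$$
with absolute constants. The lower bound holds for every optimizer, loss and activation, whatever lies above the first layer. Once $\kappa$ exceeds a constant, linear speedup therefore ends at $B=\Theta(K)$. We prove the same threshold for isotropic inputs labelled by a nonlinear teacher.

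## 1 Introduction

In data-parallel training, workers compute gradients on a batch of $B$ examples, and an optimizer updates the model from their sum. Each such round has a communication cost. One hopes that doubling $B$ halves the number of rounds. In practice this holds only up to a *critical batch size*, which varies widely between models [3].

Chen et al. [1] asked how this threshold depends on the architecture. They bounded the gradient diversity [2] of linear and two-layer networks at random weights. Their bounds and experiments favor width over depth at a fixed parameter count.

Such bounds do not determine the length of a training run. They concern one point in parameter space, and they relate to one algorithm. This matters, because momentum and preconditioning can move the critical batch size considerably [4]. A narrow network might scale poorly only because it is trained poorly. We therefore study the following question:

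> *Does the shape of a network limit its large-batch speedup, no matter how it is initialized and optimized?*

**Our contribution.** We show that it does, and that the limiting quantity is the width $K$ of the first layer. For Gaussian linear regression we find the optimal number of rounds up to an absolute constant, at every batch size, dimension, condition number, depth and width $K\le d$. Speedup is linear up to $B\approx K$. It then stops, and it does not resume before $B\approx K\sqrt\kappa$. If $\kappa\ge(d/K)^2$, it never resumes.

We then consider the isotropic inputs used in [1]. For a family of noiseless nonlinear teachers, the critical batch size is again $\Theta(K)$. So the phenomenon does not require ill-conditioned inputs.

In both problems, narrow and wide networks need the same order of rounds at $B=1$. They differ in how well they parallelize, and no number of parameters above the first layer closes the gap.

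## 2 Related Work

**Mini-batch.** Batch-size thresholds for SGD were derived in [2, 6, 8]. Zhang et al. [5] show that, for networks with an infinite-width limit, the threshold eventually stops growing with width. Jain et al. [7] accelerate SGD for least squares and ask for lower bounds in their oracle model. The $\sqrt\kappa(1+d/B)$ branch of our upper bound is a version of their result without logarithms. The lower bounds of [9, 10] concern convex models and involve no architecture.

**Matrix–vector lower bounds.** Braverman et al. [11] bound the gradient complexity of regression by showing that a random block stays hidden after adaptive queries. We use that idea. Optimal dependence on conditioning and accuracy was obtained in [12, 13], in dimension at least quadratic in the number of queries. These works count individual products, so with $K$ products per round they give about $\sqrt\kappa/K$ rounds. We need a bound on rounds that survives until the number of products is linear in $d$, and that accounts for sampling noise.

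**What gradients reveal.** Abbe et al. [14] show that sufficiently large, specially designed networks can extract samples from precise batch gradients. Our upper bounds use the binning construction of Fowl et al. [17], whose width requirements are discussed in [18]. Tradeoffs between width and time also follow from statistical-query arguments when gradients are imprecise [15, 16]. Our lower bounds allow exact gradients, and they do not weaken as the later layers grow.

**Single-index models.** Batch-size tradeoffs for specific gradient algorithms appear in [19]. Statistical and computational limits without an architectural constraint appear in [20].

## 3 Setup and Preliminaries

Throughout, $c,C>0$ are absolute constants, which we do not optimize. We write $\asymp$ for equality up to such constants.

**Networks.** A *network of width $K$* is a model $f(x)=h_\vartheta(Wx)$ with $W\in\mathbb R^{K\times d}$. The map $h_\vartheta$ is arbitrary. It contains all biases, activations and later layers. A *standard network* is a fully-connected ReLU network with biases, $L\ge2$ layers and scalar output, trained with the loss $\frac12(f(x)-y)^2$. Its hidden widths are $K_1=K,K_2,\dots,K_{L-1}$, all at least 2.

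**Optimizers.** In each round, an optimizer chooses parameters $(W,\vartheta)$ and a size $b\le B$. It receives the exact gradient of the loss, summed over $b$ fresh independent examples. After $T\ge1$ rounds it outputs parameters. It may use unlimited memory, computation and randomness. This includes SGD, momentum, Adam, LARS and Shampoo, with any initialization and schedule.

**Round complexity.** An optimizer *learns* a class of distributions if, for every member of the class, its output satisfies
$$\mathbb E\big(f(x)-\mathbb E[y\mid x]\big)^2\le \tfrac14$$
with probability at least $2/3$. The left side is the *excess risk*. For a given network and class, let $T^*(B)$ be the least number of rounds in which some optimizer learns the class.

**Definition 1 (Critical batch size).** The *overhead* of batch size $B$ is $H(B)=B\,T^*(B)/T^*(1)$. The *critical batch size* at tolerance $\Lambda$ is $B^*_\Lambda=\sup\{B:H(B)\le\Lambda\}$.

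**Data.** The class $\mathcal G(d,\kappa)$ consists of the centered jointly Gaussian pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathbb Ey^2\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\Sigma=\mathbb Exx^\top$.

## 4 Main Results

The theorems of this section are proved in the Appendix.

**Warmup: What One Gradient Reveals.** We prove the lower bounds for a stronger learner. In each round, a *width-$K$ method* does the following.

1. It chooses $W\in\mathbb R^{K\times d}$ and $b\le B$. A fresh batch with input matrix $X\in\mathbb R^{b\times d}$ is drawn.
2. It observes $XW^\top$ and all the labels.
3. It chooses any $\Delta\in\mathbb R^{b\times K}$ and observes $\Delta^\top X$.

At the end, it outputs any predictor of the form $x\mapsto h(\widehat Wx)$ with $\widehat W\in\mathbb R^{K\times d}$.

**Lemma 1.** *Every optimizer for a network of width $K$ is a width-$K$ method.*

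*Proof.* The gradient in $\vartheta$ is a function of $\vartheta$, $XW^\top$ and the labels. So is the derivative $\Delta$ of the batch loss with respect to $XW^\top$. The gradient in $W$ is $\Delta^\top X$. ∎

The same argument covers batch normalization and dropout above the first layer. Initial linear layers can be multiplied out, so $K$ may be taken to be the smallest width up to the first nonlinearity. A linear network with scalar output thus has $K=1$, however wide it is.

**Gaussian Linear Regression.** Our main result is the following pair of matching bounds.

**Theorem 1.** *Let $d\ge2$, $1\le K\le d$ and $\kappa,B\ge1$. If a width-$K$ method learns $\mathcal G(d,\kappa)$ in $T$ rounds, then*
$$T\ge c\,\min\Big\{\frac dB+\frac dK,\ \sqrt\kappa\Big(1+\frac dB\Big)\Big\}.$$
*An optimizer that may reuse arbitrary subsets of a fixed i.i.d. training set, or that receives population gradients, still needs $c\min\{d/K,\sqrt\kappa\}$ rounds.*

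**Theorem 2.** *For every standard network with $2\le K\le d$, of any depth, some optimizer learns $\mathcal G(d,\kappa)$ in*
$$C\,\min\Big\{\frac dB+\frac dK,\ \sqrt\kappa\Big(1+\frac dB\Big)\Big\}$$
*rounds, using polynomially many arithmetic operations.*

When $K\sqrt\kappa\le d$, the optimal speedup curve has four phases.

| Batch size | $B\le K$ | $K\le B\le K\sqrt\kappa$ | $K\sqrt\kappa\le B\le d$ | $B\ge d$ |
|---|---|---|---|---|
| Order of $T^*(B)$ | $d/B$ | $d/K$ | $\sqrt\kappa\,d/B$ | $\sqrt\kappa$ |

When $K\sqrt\kappa\ge d$, the second phase continues forever. In all cases $T^*(1)\asymp d$, and so
$$H(B)\asymp\min\Big\{1+\frac BK,\ \sqrt\kappa\Big(1+\frac Bd\Big)\Big\}.$$
This immediately gives the critical batch size.

**Corollary 1.** *Let $\Lambda\ge C$ and $\kappa\ge C\Lambda^2$. On $\mathcal G(d,\kappa)$, every standard network with $2\le K\le d$ has $B^*_\Lambda\asymp\Lambda K$.*

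**Isotropic Inputs and a Nonlinear Teacher.** Let $\psi:\mathbb R\to\{\pm1\}$ be piecewise constant with $j$ jumps. Assume that, for some $k\ge3$ and $g\sim\mathcal N(0,1)$,
$$\mathbb E[\psi(g)g^i]=0\qquad\text{for }0\le i<k.$$
An example with $j=k=3$ is $\psi(s)=\operatorname{sign}(s^3-2s\ln2)$. Let $\mathcal S(d,\psi)$ be the class with $x\sim\mathcal N(0,I_d)$ and $y=\psi(\langle w,x\rangle)$, where $w$ ranges over unit vectors.

**Theorem 3.** *Let $2j\le K\le d/8$ and $K'=\min\{B,K\}$. On $\mathcal S(d,\psi)$, every standard network of width $K$ satisfies*
$$c\,\frac d{K'}\Big(\frac{K'}B\Big)^{1/(k-1)}\le T^*(B)\le C_\psi\frac d{K'}.$$
*The lower bound holds for every width-$K$ method.*

The overhead is bounded for $B\le K$. For larger $B$ it is at least $c_\psi(B/K)^{(k-2)/(k-1)}$. Hence $B^*_\Lambda=\Theta(K)$ for every fixed $\psi$ and every sufficiently large fixed $\Lambda$.

This result is weaker than the previous one in two ways. The bounds need not match for $B\gg K$. Also, the optimizer uses exhaustive search, and [20] gives evidence that no efficient method succeeds with $O(d)$ examples here.

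## 5 Implications

**A fixed parameter budget.** A standard network with all hidden widths equal to $K\le d$ has $P\asymp Kd+LK^2$ parameters. Corollary 1 then gives
$$B^*_\Lambda\asymp\Lambda\min\{P/d,\ \sqrt{P/L}\}.$$
For example, let $\kappa\ge d$ and $P\asymp d^2$. A two-layer network of width $d$ can be trained in $O(1)$ rounds with $B=d$. A network of depth $d$ and width $\sqrt d$ needs $\Omega(\sqrt d)$ rounds at every batch size. Both need $\Theta(d)$ rounds at $B=1$. This is the separation suggested in [1], and it holds against all optimizers. Depth enters only through the width that it displaces.

**Scope.** The results concern $K\le d$, which is the regime of the fully-connected MNIST experiments in [1]. They are worst-case over the stated classes, and the optimal methods serve to prove tightness rather than for practical use.

The lower bounds on rounds apply to plain SGD. Its own speedup curve may stay linear for longer, because its serial baseline is slower, and depth may slow it for other reasons.

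If $m$ gradients are delivered separately in each round, the bounds hold with $mK$ in place of $K$. Methods that communicate other statistics of the inputs, such as their $d\times d$ covariance, fall outside the model.

## 6 Conclusion

For two basic learning problems, the critical batch size of the best optimizer is the width of the first layer, up to constants and at every depth. For Gaussian regression we determined the whole speedup curve. It remains open whether width plays the same role for $K>d$ on richer problems, and whether data reuse can shorten the plateau when $\kappa\ll(d/K)^2$.

## Appendix A: Proofs for the Regression Lower Bound

### A.1 Notations and Models

Let $G\in\mathbb R^{n\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, and fix a unit vector $a\in\mathbb R^n$. A player who does not know $G$ plays $T\ge1$ rounds of the following game.

1. The player makes $K$ *right queries* $v\mapsto Gv$.
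2. The player requests at most $B$ fresh vectors $u_i\sim\mathcal N(0,I_n)$.
3. The player chooses $K$ vectors in the span of these $u_i$, all at once, and makes the *left queries* $\ell\mapsto G^\top\ell$.

Finally the player names a subspace $V$ of dimension at most $K$.

**Proposition 1.** *Let $\beta=\min\{1,B/n\}$, $t=1+\beta T$, $c_0=10^{-7}$ and $C_0=4\cdot10^5$. If $KT\le c_0n$, then with probability at least $0.9$,*
$$\operatorname{dist}(a,GV)^2\ge\frac1{C_0t}.$$
*If the left queries are unrestricted, the same holds with $\beta=1$.*

The proof maintains a vector $z$ orthogonal to every right answer, so that the distance is at least $\langle z,a\rangle/\|z\|$. We update $z$ as a martingale. A query can move it only through its component outside the span of the past left queries. That component stays bounded, and a random batch sees about a $\beta$ fraction of its squared norm.

**Revealing $G$ in steps.** We maintain subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^n$, initially zero. Let $\Pi$ be the projector onto $\mathcal U^\perp$, and let $m=n-\dim\mathcal V$. The invariants are:

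- the history determines $G$ on $\mathcal V$ and $G^\top$ on $\mathcal U$;
- $G^\top\mathcal U\subseteq\mathcal V$;
- given the history, the block of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian.

A *right step* takes a unit vector $v\perp\mathcal V$, reveals $Gv$, and adds $v$ to $\mathcal V$. For such a step we set $\ell=0$.

A *left step* takes a unit vector $\ell\perp\mathcal U$ and reveals $G^\top\ell$. Write the component of $G^\top\ell$ in $\mathcal V^\perp$ as $\chi v$, with $\chi>0$ and $\|v\|=1$. We also reveal $Gv$ for free. We then add $\ell$ to $\mathcal U$ and $v$ to $\mathcal V$.

Each revelation exposes one row or column of the hidden block, in a basis determined by the past. The invariants are therefore preserved. In both cases the new projector is $\Pi'=\Pi-\ell\ell^\top$, and given the history,
$$Gv=\chi\ell+\Pi'g,\qquad \chi^2\sim\chi^2_m,\quad g\sim\mathcal N(0,I_n)\text{ independent}.\tag{1}$$
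In a right step, $\chi$ is a dummy variable.

### A.2 Some Helper Lemmas

**Lemma 2.** *Consider a step with $m\ge n/2+4$. Let $Z\in\mathbb R^{n\times m}$ and $z\in\operatorname{range}Z$ be determined by the history, with $Z^\top\Pi Z=I$. Put*
$$\alpha=\langle z,\ell\rangle,\qquad A=\|\Pi z\|^2,\qquad\gamma=\frac4n\Big(\alpha^2+\frac An\Big).$$
*After the step, one can define $Z'\in\mathbb R^{n\times(m-1)}$ and $z'\in\operatorname{range}Z'$ with $Z'^\top\Pi'Z'=I$ and $\operatorname{range}Z'=\operatorname{range}Z\cap(Gv)^\perp$. Conditionally on the history before the step, they satisfy:*

*(a) $\mathbb EZ'Z'^\top\preceq(1+4/n)ZZ^\top$;*

*(b) $\mathbb Ez'=z$ and $\operatorname{Cov}(z')\preceq\gamma ZZ^\top$;*

*(c) $\mathbb E\|\Pi'z'\|^2\le(1+8/n)A$.*

*Proof.* Write $Z^\top\ell=\rho e$ with $\|e\|=1$ and $\rho\ge0$. Since $\ell=\Pi\ell$ and $\Pi Z$ has orthonormal columns, $\rho\le1$. Put $\eta=1-\rho^2$. Then $Z^\top\Pi'Z=I-\rho^2ee^\top$, so (1) gives
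$$Z^\top Gv=pe+\xi,\qquad p=\rho\chi+\sqrt\eta\,\nu.$$
Here $\nu\sim\mathcal N(0,1)$, the vector $\xi$ is standard Gaussian in $e^\perp$, and $\chi,\nu,\xi$ are independent.

*The new matrix.* Let $\hat\xi=\xi/\|\xi\|$, and let the columns of $F$ be an orthonormal basis of $\{e,\xi\}^\perp$. Define
$$D^2=p^2+\eta\|\xi\|^2,\qquad\omega=\frac{\|\xi\|e-p\hat\xi}D,\qquad Z'=Z\,[F,\omega].$$
The columns of $[F,\omega]$ span $(pe+\xi)^\perp$. They are orthonormal for the form $I-\rho^2ee^\top$. This proves the two algebraic claims about $Z'$. Next,
$$FF^\top+\omega\omega^\top=I+\Big(\frac{\|\xi\|^2}{D^2}-1\Big)ee^\top-\Big(1-\frac{p^2}{D^2}\Big)\hat\xi\hat\xi^\top-\frac{p\|\xi\|}{D^2}\big(e\hat\xi^\top+\hat\xi e^\top\big).$$
The last term has mean zero, by the symmetry $\xi\to-\xi$. The term before it is negative semidefinite.

To bound the coefficient of $ee^\top$, let $\xi^+=\nu e+\xi\sim\mathcal N(0,I_m)$. Then $D=\|\rho\chi e+\sqrt\eta\,\xi^+\|$. By rotation invariance, replacing $\chi e$ with an independent $r\sim\mathcal N(0,I_m)$ does not change the joint law of $(\|\xi^+\|,D)$. The vectors
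$$r_1=\rho r+\sqrt\eta\,\xi^+,\qquad r_2=\rho\xi^+-\sqrt\eta\,r$$
are independent standard Gaussians, and $\xi^+=\sqrt\eta\,r_1+\rho r_2$. Hence
$$\mathbb E\frac{\|\xi\|^2}{D^2}\le\mathbb E\frac{\|\sqrt\eta\,r_1+\rho r_2\|^2}{\|r_1\|^2}=\eta+\rho^2\frac m{m-2}\le1+\frac4n.$$
This proves (a).

*The new vector.* Write $z=Z\theta$. Before the step, choose a projector $Q$ of rank $m-2$ with $Qe=Q\theta=0$. Define
$$\zeta=QZ^\top Gv=Q\xi,\qquad z'=z-\langle z,Gv\rangle\frac{Z\zeta}{\|\zeta\|^2}.$$
Since $\langle Z\zeta,Gv\rangle=\|\zeta\|^2$, we have $z'\perp Gv$. So $z'\in\operatorname{range}Z'$.

By (1), $\langle z,Gv\rangle=\chi\alpha+\langle\Pi'z,g\rangle$, which has second moment $(m-1)\alpha^2+A$. It is independent of $\zeta$, because the covariance of $\zeta$ with $\langle\Pi'z,g\rangle$ is $Q(I-\rho^2ee^\top)\theta=0$. The vector $\zeta$ is standard Gaussian in dimension $m-2$. Therefore $\mathbb Ez'=z$ and
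$$\operatorname{Cov}(z')=\frac{(m-1)\alpha^2+A}{(m-2)(m-4)}\,ZQZ^\top.$$
This proves (b). Finally, $QZ^\top\Pi'ZQ=Q$, so
$$\mathbb E\|\Pi'z'\|^2=A-\alpha^2+\frac{(m-1)\alpha^2+A}{m-4}=A+\frac{3\alpha^2+A}{m-4}.$$
Since $\alpha^2\le A$, this proves (c). ∎

**Lemma 3.** *For an integer $s\ge2$,*
$$\mathbb E\min_v\Big(\|a-Gv\|^2+\frac{s^2}n\|v\|^2\Big)\le\frac{3s}n.$$

*Proof.* By scaling and rotation invariance, replacing $a$ with an independent $g\sim\mathcal N(0,I_n)$ multiplies the expectation by $n$. Append $s$ independent Gaussian rows to $[G,g]$, and let $v$ be the least-squares solution of the enlarged system. Its expected squared residual is $s$. The inverse-Wishart mean gives $\mathbb E\|v\|^2=n/(s-1)$. Deleting the added rows only lowers the residual. The expectation with $g$ is therefore at most $s+s^2/(s-1)\le3s$. ∎

**Lemma 4.** *Learning $\mathcal G(d,\kappa)$ requires $TB>d/8$.*

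*Proof.* Take $\Sigma=I$ and $y=\langle w,x\rangle$, with $w$ uniform on the sphere. Reveal all $TB\le d/8$ examples. Let $w^\perp$ be the component of $w$ orthogonal to their inputs. By Markov's inequality, $\|w^\perp\|>1/2$ with probability at least $5/6$. The vectors $w$ and $w-2w^\perp$ are equally likely and give the same labels. When $\|w^\perp\|>1/2$, no predictor has excess risk at most $1/4$ for both. So the failure probability is at least $5/12$. ∎

### A.3 Proof of Proposition 1

Answer each right query by a right step on its normalized component orthogonal to $\mathcal V$, if that component is nonzero. For the left queries of a round, let $\mathcal L$ be the projection of their span onto $\mathcal U^\perp$. Answer them by left steps on an orthonormal basis of $\mathcal L$. At the end, use right steps to ensure $V\subseteq\mathcal V$.

Pad with idle steps, which change nothing and have $\alpha=\gamma=0$. There are then $J=K(2T+1)\le3c_0n$ steps. Since $n\ge10^7$, both $m$ and $\dim\mathcal U^\perp$ stay above $n/2+4$.

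Start from $Z=I$ and $z=a$, and apply Lemma 2 at each step. Throughout, $z\perp G\mathcal V$. By (c), $\mathbb EA\le(1+8/n)^J\le2$ at every step.

**Progress in one round.** During the left steps of a round, let $Y$ be the squared norm of the projection of $z$ onto the unprocessed part of $\mathcal L$.

At the start, $\mathcal L\subseteq\operatorname{span}\{\Pi u_i\}$. Given the earlier history, this span is a uniformly random subspace of $\mathcal U^\perp$ of dimension at most $B$. Thus initially
$$\mathbb EY\le\min\{1,2B/n\}\,\mathbb EA\le4\beta.$$
For unrestricted left queries, $Y\le A$ gives the same bound with $\beta=1$.

Let $P'$ be the projector onto the part of $\mathcal L$ that remains after a step. It has rank at most $K$, and $\|P'Z\|\le\|\Pi Z\|=1$. By (b) and $K\le n/8$, the conditional expectation of the new value satisfies
$$\mathbb EY'\le Y-\alpha^2+\gamma K\le Y-\frac{\alpha^2}2+\frac{4KA}{n^2}.$$
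Summing over the round gives $\mathbb E\sum\alpha^2\le8\beta+16K^2/n^2$. Right steps have $\alpha=0$. Summing over all steps,
$$\mathbb E\sum\gamma\le\frac4n\Big(8\beta T+\frac{16TK^2}{n^2}+\frac{2J}n\Big)\le\frac{32t}n.\tag{2}$$

**The final vector.** Stop the process if $\operatorname{tr}ZZ^\top>200n$ or $a^\top ZZ^\top a>200$. By (a), each of these quantities becomes a nonnegative supermartingale when divided by $(1+4/n)^i$ at step $i$. The maximal inequality bounds the probability of stopping by $0.02$.

Let $\tilde z$ be the final value of the stopped martingale $z$. By (b) and (2),
$$\mathbb E\|\tilde z\|^2\le1+6400t,\qquad\mathbb E(\langle\tilde z,a\rangle-1)^2\le\frac{6400t}n\le12800c_0.$$
Markov's inequality gives $\Pr(\|\tilde z\|^2>10^5t)\le0.065$ and $\Pr(\langle\tilde z,a\rangle<1/2)\le0.006$. With probability at least $0.9$, none of the three bad events occurs. In that case
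$$\operatorname{dist}(a,GV)^2\ge\frac{\langle z,a\rangle^2}{\|z\|^2}\ge\frac1{C_0t}.\qquad∎$$

### A.4 Main Proof

We prove Theorem 1. Lemma 4 and $T\ge1$ give $T\ge c(1+d/B)$. It remains to show
$$T\ge c\min\{d/K,\ \sqrt\kappa(1+d/B)\}.\tag{3}$$
Put $n=d-1$. We may assume that $n$ and $\kappa$ exceed a large absolute constant, since otherwise (3) already follows. We may also assume $KT\le c_0n$, since otherwise (3) is immediate.

**The instance.** Set
$$s=\max\{2,\lceil25n/\sqrt\kappa\rceil\}\le n,\qquad\mu=(s/n)^2,\qquad\tau=600s/n.$$
Draw $G$ once. To generate an example, draw independent $y\sim\mathcal N(0,1)$ and $u,u'\sim\mathcal N(0,I_n)$. Let
$$x_0=\sqrt\tau\,y+\langle a,u\rangle,\qquad x'=\frac{G^\top u}{\sqrt n}+\sqrt\mu\,u',\qquad x=\frac{(x_0,x')}{25}.$$
The variance of $v_0x_0+\langle v,x'\rangle$ is $\tau v_0^2+\|v_0a+Gv/\sqrt n\|^2+\mu\|v\|^2$. If $\|G\|\le3\sqrt n$, this lies between $\mu$ and $611$ for every unit vector $(v_0,v)$. Since $\mu\ge625/\kappa$, the instance belongs to $\mathcal G(d,\kappa)$ with probability at least $1-e^{-n/2}\ge0.95$.

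For a subspace $V\subseteq\mathbb R^n$ with projector $P_V$, define
$$r(V)=\min_{v\in V}\big(\|a-Gv/\sqrt n\|^2+\mu\|v\|^2\big)\ge\operatorname{dist}(a,GV)^2.$$
Regressing $x_0$ on $P_Vx'$ leaves $\sqrt\tau\,y$ plus independent noise of variance $r(V)$. All variables are jointly Gaussian. So the least mean squared error of any function of $(x_0,P_Vx')$ is
$$\frac{r(V)}{r(V)+\tau}.\tag{4}$$
By Lemma 3, $r(\mathbb R^n)\le\tau/10$ with probability at least $0.95$. The Bayes risk is then at most $1/11$.

**The simulation.** A player can simulate any width-$K$ method on this instance. The player samples the $y_i$ and $u_i'$ privately, and obtains the $u_i$ from the game. Right queries on the last $n$ coordinates of the rows of $W$ determine $XW^\top$. Left queries on the $K$ vectors $\sum_i\Delta_{ik}u_i$ determine $\Delta^\top X$. The output is a function of $(x_0,P_Vx')$ for some $V$ of dimension at most $K$.

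Suppose that $\tau\le1/(C_0t)$. By Proposition 1 and (4), with probability at least $0.85$ the excess risk is at least $1/2-1/11>1/4$. A method that learns the class succeeds with probability at least $0.95\cdot2/3$, which is a contradiction. Therefore
$$1+T\min\{1,B/n\}>\frac1{C_0\tau}\ge c\min\{n,\sqrt\kappa\}.$$
Since $n$ and $\kappa$ are large, this gives $T\ge c\min\{n,\sqrt\kappa\}\max\{1,n/B\}$, which implies (3).

**Data reuse and population gradients.** For a fixed training set, the player samples all $(u_i,u_i',y_i)$ at the start and uses unrestricted left queries.

For population gradients, the right answers determine the joint law of $(u,u',y,Wx)$. Hence they determine the gradient in $\vartheta$. They also determine the vectors $\mathbb E[\delta_ku]$, where $\delta_k$ is the derivative of the loss with respect to $(Wx)_k$. Left queries on these $K$ vectors give the gradient in $W$.

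In both cases, Proposition 1 with $\beta=1$ gives $T\ge c\min\{d/K,\sqrt\kappa\}$. ∎

## Appendix B: Proofs for the Regression Upper Bound

### B.1 Some Helper Lemmas

Let $\sigma$ be the ReLU, and let $e_i=f(x_i)-y_i$. Unused units are given zero outgoing weights.

**Lemma 5.** *A standard network can compute $\langle w,x\rangle$ in such a way that its gradient reveals $\sum_ie_ix_i$.*

*Proof.* Put $h=\langle w,x\rangle+1$, which is nonzero almost surely. Two units in each hidden layer compute $\sigma(h)$ and $\sigma(-h)$, and the next layer recovers $h$ as their difference. The output is $h-1$. The difference of the two corresponding rows of the first-layer gradient is $\sum_ie_ix_i$. ∎

The next lemma uses the binning construction of [17]. Fix $t_1<\dots<t_K<t_{K+1}=\infty$. An example lies in *bin $k$* if its first input coordinate $x^{(1)}$ lies in $(t_k,t_{k+1}]$.

**Lemma 6.** *With probability as close to 1 as desired, one gradient of a standard network reveals exactly every labelled example that is alone in its bin.*

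*Proof.* Let the network compute $f(x)=M+\sum_k\sigma(x^{(1)}-t_k)$. Later hidden layers carry the positive number $1+\sum_k\sigma(x^{(1)}-t_k)$ in a single unit. The gradient for the weights and bias of first-layer unit $k$ is $\sum_ie_i\mathbf 1\{x_i^{(1)}>t_k\}(x_i,1)$. Differences of consecutive rows give the sum of $e_i(x_i,1)$ over each bin.

The second moments of $x^{(1)}$ and $y$ are at most 1. So for large $M$, all $e_i$ lie in $(3M/4,5M/4)$ with the desired probability. The last coordinate of a bin's sum then shows whether the bin holds exactly one example. If it does, we read off $e_i$, then $x_i$, then $y_i=f(x_i)-e_i$. ∎

Below, $M$ is chosen so that all uses of Lemma 6 succeed together with probability at least $0.99$.

### B.2 Main Proof

We give one optimizer for each term of the minimum in Theorem 2. Write $\mathbb E[y\mid x]=\langle w^*,x\rangle$ and $\|w\|_\Sigma^2=w^\top\Sigma w$.

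**The first term.** Read one example, using Lemma 6 with $t_1=-10$, and put $\hat s=|x^{(1)}|$. With probability at least $0.9$, we have $\hat s/\sqrt{\Sigma_{11}}\in[1/20,2]$. Condition on such a value.

Divide $[\hat s,2\hat s]$ into $K-1$ equal bins. Their total probability is at least $c$. Each has probability at most $1/(4(K-1))$, because $ze^{-z^2/2}/\sqrt{2\pi}\le1/4$. Use batches of size $b=\min\{B,K\}$. An example in one of these bins is alone with probability at least $3/4$.

Each round thus yields at least $cb$ examples in expectation, and never more than $b\le d$. By Chebyshev's inequality, $Cd/b$ rounds yield $N=C_1d$ examples with probability at least $0.99$. Here $C_1$ is a large constant. Output the least-squares fit to these examples, using Lemma 5.

The selection depends only on the first coordinates. Whiten the inputs so that the first coordinate becomes $x^{(1)}/\sqrt{\Sigma_{11}}$. The design matrix $\widetilde X$ then has a first column of squared norm at least $N/400$. Its other columns are independent standard Gaussians.

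Each diagonal entry of $(\widetilde X^\top\widetilde X)^{-1}$ is the inverse squared distance from one column to the span of the others. For a Gaussian column, the squared distance is $\chi^2_{N-d+1}$. For the first column, it is the squared norm times a $\mathrm{Beta}(\frac{N-d+1}2,\frac{d-1}2)$ variable. The label noise is independent of the inputs and has variance at most 1. Hence the expected excess risk is at most
$$\mathbb E\operatorname{tr}(\widetilde X^\top\widetilde X)^{-1}\le\frac{d-1+400}{N-d-1}\le\frac1{40}.$$
By Markov's inequality, the total failure probability is below $1/3$. The number of rounds is $O(d/B+d/K)$.

**The second term.** By Lemma 5, $\lceil N/B\rceil$ rounds give the average least-squares gradient $\hat g(p)$ over $N=1000d$ fresh examples. Run Nesterov's method from $w_{-1}=w_0=0$:
$$p_k=w_k+\varrho(w_k-w_{k-1}),\qquad w_{k+1}=p_k-\hat g(p_k),\qquad\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
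The noise $\zeta_k=\hat g(p_k)-\Sigma(p_k-w^*)$ is a martingale difference. By Isserlis' theorem, its conditional covariance is at most $\frac2N(1+\|p_k-w^*\|_\Sigma^2)\Sigma$.

Consider an eigenvector of $\Sigma$ with eigenvalue $\lambda$, and put $\bar\lambda=1-\lambda$. The error along it obeys
$$\epsilon_{k+1}=\bar\lambda(1+\varrho)\epsilon_k-\bar\lambda\varrho\,\epsilon_{k-1}-\zeta_{k,\lambda}.$$
Without noise, Nesterov's theorem [22] states that, for a 1-smooth and $\kappa^{-1}$-strongly convex $F$,
$$F(w_k)-F^*\le(1-\kappa^{-1/2})^k\Big(F(w_0)-F^*+\frac{\|w_0-w^*\|^2}{2\kappa}\Big).$$
Applied to $\lambda\epsilon^2/2$, it gives $\epsilon_k^2\le2e^{-k/\sqrt\kappa}\epsilon_0^2$.

By the variance formula for a stable second-order autoregression, the squares of the impulse response of the recursion sum to
$$\frac{1+\bar\lambda\varrho}{\lambda(1-\bar\lambda\varrho)(1+\bar\lambda+2\bar\lambda\varrho)}\le\frac1{\lambda^2}.$$
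Let $D_k=\mathbb E\|w_k-w^*\|_\Sigma^2$, so that $D_0\le1$. Summing over the eigenvectors gives
$$D_k\le2e^{-k/\sqrt\kappa}+\frac{2d}N\Big(1+9\max_{i<k}D_i\Big).$$
By induction, $D_k\le3$ for all $k$. For $k=\lceil5\sqrt\kappa\rceil$ we obtain $D_k\le2e^{-5}+0.056<1/12$. Markov's inequality gives success with probability at least $2/3$, in $O(\sqrt\kappa(1+d/B))$ rounds. ∎

## Appendix C: Proofs for Isotropic Inputs

### C.1 Some Helper Lemmas

Write $\mathsf h$ for differential entropy. Let $s_1,\dots,s_b$ be independent with finite entropies, and let $M$ have orthonormal columns. The Zamir–Feder inequality [21] states that $\mathsf h(M^\top s)\ge\mathsf h(M^\top\tilde s)$, where the $\tilde s_i$ are independent Gaussians with $\mathsf h(\tilde s_i)=\mathsf h(s_i)$.

Let $\lambda_i\le1$ be the squared norm of row $i$ of $M$. Concavity of the logarithm, applied to each eigenvalue of $\operatorname{Cov}(M^\top\tilde s)$, gives $\mathsf h(M^\top s)\ge\sum_i\lambda_i\mathsf h(s_i)$. Also $\mathbb E\|M^\top s\|^2\le\sum_i\lambda_i\mathbb Es_i^2+\|\mathbb Es\|^2$. Together these give
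$$\mathrm{KL}\big(M^\top s\,\|\,\mathcal N(0,I)\big)\le\sum_i\Big(\lambda_i\,\mathrm{KL}\big(s_i\,\|\,\mathcal N(0,1)\big)+\tfrac12(\mathbb Es_i)^2\Big).\tag{5}$$

In the *null model*, $x\sim\mathcal N(0,I_d)$ and $y$ is an independent uniform sign. The *overlap* of $W$ is $\rho=\|P_Vw\|$, where $V$ is the row space of $W$.

**Lemma 7.** *Fix $w$ and the past, and suppose $\rho^2\le1/2$. The KL divergence of one round's observations under teacher $w$ from their law in the null model is at most*
$$K'\ln4+(2k+4)B\rho^{2k-2}.$$

*Proof.* Write $\langle w,x\rangle=\rho z+\sqrt{1-\rho^2}\,s$, where $z$ and $s$ are standard Gaussian coordinates of $x$ in $V$ and $V^\perp$. Put $q(z)=\mathbb E[y\mid z]$ and $q_1(z)=\mathbb E[ys\mid z]$.

Expand $\psi=\sum_{i\ge k}\psi_iH_i$ in orthonormal Hermite polynomials. Then
$$q=\sum_i\psi_i\rho^iH_i,\qquad q_1=\sum_i\psi_i\sqrt{i(1-\rho^2)}\,\rho^{i-1}H_{i-1}.$$
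Hence $\mathbb Eq^2\le\rho^{2k}$ and $\mathbb Eq_1^2\le k\rho^{2k-2}$.

The projections and labels contribute at most $B\,\mathbb Eq^2$ to the divergence. Condition on them, and let $M$ be an orthonormal basis of the column space of $\Delta$. Then $\sum_i\lambda_i\le K'$. The coordinates of the inputs orthogonal to both $V$ and $w$ have the same law in the two models, independently of the $s_i$. So the remaining divergence is the left side of (5).

The $s_i$ are conditionally independent. Each is a standard Gaussian conditioned on an event of probability $(1+y_iq(z_i))/2$. Its divergence and mean are
$$D_i=\ln\frac2{1+y_iq(z_i)},\qquad \mu_i=\frac{y_iq_1(z_i)}{1+y_iq(z_i)}.$$

If $|q(z_i)|\le1/2$, then $D_i\le\ln4$ and $\mu_i^2\le4q_1(z_i)^2$. These indices contribute at most $K'\ln4+2B\,\mathbb Eq_1^2$ in expectation.

The other case has probability at most $4\mathbb Eq^2$ for each index. There we use $\lambda_i\le1$, the Gaussian mean bound $\mu_i^2/2\le D_i$, and the binary entropy bound $\mathbb E[D_i\mid z_i]\le\ln2$. These indices contribute at most $8\ln2\cdot B\,\mathbb Eq^2$. Adding the three contributions and using $\rho^2\le1/2$ proves the lemma. ∎

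### C.2 Main Proof

**Lower bound.** Draw $w$ uniformly from the sphere. Put
$$\rho_0^2=\tfrac12(K'/B)^{1/(k-1)},\qquad D=d\rho_0^2.$$
Suppose that $1\le T\le c_1D/K'$ for a small absolute constant $c_1$. Then $D\ge K'/c_1$. Also $D\ge4K$: for $B\ge K$ this follows from $K'=K$, and for $B<K$ it follows from $D=d/2$.

Let $\mathcal E$ be the event that some query matrix, or the output matrix, has overlap above $\rho_0$. In the null model, these matrices are independent of $w$. An overlap is a 1-Lipschitz function of $w$ with mean at most $\sqrt{K/d}\le\rho_0/2$. Concentration on the sphere gives
$$\Pr\nolimits_{\rm null}(\mathcal E)\le(T+1)e^{-D/16}\le e^{-D/32}.$$

In both models, stop the interaction as soon as such a matrix is chosen, before it is answered. The event $\mathcal E$ is determined by $w$ and the stopped transcript. By Lemma 7, each answered round has divergence at most
$$K'\ln4+(2k+4)2^{1-k}K'\le4K'.$$
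The chain rule and data processing now give
$$\Pr(\mathcal E)\le\frac{4K'T+\ln2}{D/32}\le160c_1<\frac23.$$
Outside $\mathcal E$, the output has excess risk at least $1-\mathbb Eq^2\ge7/8$. So the method does not learn the class.

**Upper bound.** Choose $K$ bins of equal probability that cover all but $10^{-3}$ of the law of $x^{(1)}$. Apply Lemma 6 to batches of size $K'$, drawing $N$ examples in total. An example in a bin is alone with a probability $p\ge1/e$ that does not depend on its value.

For a unit vector $w'$, let $\operatorname{err}(w')$ be the probability that an example lies in a bin and is misclassified by $\psi(\langle w',\cdot\rangle)$. The number of revealed examples that $w'$ misclassifies has mean $pN\operatorname{err}(w')$. Changing one example changes this number by at most 2.

The disagreement probability between two teachers depends only on the distance between their vectors, and it tends to zero with that distance. So a net of at most $C_\psi^d$ unit vectors contains one with error at most $10^{-3}$.

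Take $N$ to be a large enough multiple of $d$, depending on $\psi$. By McDiarmid's inequality and a union bound, all counts on the net are within $10^{-3}pN$ of their means with probability at least $0.9$. The vector $\hat w$ with the smallest count then has classification error at most $4\cdot10^{-3}$.

Replace each jump of $\psi$ by a steep ramp made of two ReLUs. This uses $2j\le K$ first-layer units, and the later layers pass the result on as in Lemma 5. For steep enough ramps, the resulting network has excess risk below $1/4$. The number of rounds is $N/K'\le C_\psi d/K'$. ∎
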